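\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prox}{\operatorname{Prox}}

\title{On the Optimal Convergence Rate of Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training spends most of its effort on attacks, which solve an inner maximization problem only approximately. For a smooth loss that is strongly concave in the input, Wang et al.\ proved that $T$ attacks reduce the squared gradient of the robust loss to $O(\sigma\sqrt{L\Delta/T})$ plus an error floor. Here $L$ is the smoothness of the robust loss, $\sigma^2$ the sampling variance and $\Delta$ the initial gap. In this paper, we determine the best rate attainable under their assumptions. We propose an \emph{anchored} training strategy whose leading term is $O((\sigma\Delta\sqrt{L\rho}/T)^{2/3})$, where $\rho\le L$ is the smoothness of the loss at a fixed input, and whose floor is below theirs. At high accuracy it uses fewer attacks than the standard variance-reduction bound by a factor of order $\sqrt{L/\rho}$. For $L\ge2\rho$, we also prove a lower bound for all randomized algorithms that use the attack as a black box. The two bounds agree up to absolute constants, apart from a polylogarithmic factor in the lower-order term $\sigma^2/T$.
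\end{abstract}

\section{Introduction}
A small perturbation of the input can change the prediction of a neural network. Adversarial training \cite{madry} counters this by fitting the model to worst-case inputs. Let $f_i(\theta,x)$ be the loss of the model $\theta\in\RR^p$ on an input $x$ carrying the label of the $i$-th example $x_i^0$. The training problem is
\begin{equation}\label{eq:problem}
\min_\theta\ L_S(\theta)=\frac1n\sum_{i=1}^n\bar f_i(\theta),\qquad
\bar f_i(\theta)=\max_{x\in\cX_i}f_i(\theta,x),\qquad
\cX_i=\{x:\|x-x_i^0\|_\infty\le r\}.
\end{equation}
We call one approximate solution of the \emph{inner maximization}, for one example, an \emph{attack}. We ask how many attacks the \emph{outer minimization} needs.

Suppose that $f_i$ is $\rho$-smooth in $\theta$, has mixed smoothness $M$, and is $\mu$-strongly concave in $x$. Suppose also that each attack meets a first-order condition with tolerance $\delta$. Put
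\[
L=\rho+M^2/\mu,\qquad \kappa=L/\rho,\qquad \beta^2=M^2\delta/\mu .
\]
Wang, Ma, Bailey, Yi, Zhou and Gu \cite[Theorem 1]{wang} showed that $T\ge L\Delta/\sigma^2$ stochastic gradient steps give
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\EE\|\nabla L_S(\theta^t)\|^2\le4\sigma\sqrt{L\Delta/T}+2\beta^2 .
\end{equation}
Problem \eqref{eq:problem} has two features that \eqref{eq:old} does not exploit. Every $\bar f_i$ is smooth, which permits variance reduction. Also, maximizing over $x$ adds only positive curvature, so the curvature of $\bar f_i$ lies in $[-\rho,L]$. We show how much these features are worth together when the attacks are inexact. The answer is expressed by
\begin{equation}\label{eq:N}
N(\varepsilon)=\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}
+\min\Big\{\frac{\rho\Delta\sigma^2}{\varepsilon^4},\ \frac{\sqrt{L\rho}\,\Delta\sigma}{\varepsilon^3}\Big\}.
\end{equation}
We make three contributions.
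\begin{itemize}
\item For every $\varepsilon\ge\beta/2$, our algorithm reaches $\EE\|\nabla L_S\|^2\le\varepsilon^2+\beta^2$ with $O(N(\varepsilon))$ attacks plus lower-order terms. In \eqref{eq:old}, this replaces $T^{-1/2}$ by $T^{-2/3}$ and $2\beta^2$ by $\frac54\beta^2$.
\item We prove that $\Omega(N(\varepsilon))$ attacks are necessary. This holds for randomized algorithms, with exact attacks, even if old adversarial examples can be reused for free.
\item We prove that a floor of order $\beta^2$ is unavoidable in the same model.
\end{itemize}

\section{Related Work}
\subsection{Upper Bounds}
The proof of \eqref{eq:old} builds on Sinha et al.\ \cite{sinha}. With exact attacks, \eqref{eq:problem} is a stochastic minimization problem, and several general results apply (Table~\ref{tab}). The recursive estimator of SARAH and SPIDER \cite{sarah,spider} gives the leading term $L\Delta\sigma/\varepsilon^3$. Weak convexity gives $\varepsilon^{-4}$ bounds governed by $\rho$, both for the Moreau envelope \cite{davis,jin} and, up to logarithms, for the gradient itself \cite{allenzhu}. A similar term appears in the minimax method SAPD+ \cite{sapd}. Without noise, accelerated proximal steps give $\tilde O(\sqrt{L\rho}\Delta/\varepsilon^2)$ \cite{carmonacc}. Thus the first two expressions in \eqref{eq:N} have known counterparts for exact attacks. To our knowledge the third is new even in that case.

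The closest work is on finite sums of $L$-smooth, $\rho$-weakly convex functions with exact gradients. The bounds collected in \cite{zhougu} are $\tilde O(\min\{n\rho+\sqrt{nL\rho},\sqrt nL\}\Delta/\varepsilon^2)$. Condat and Richt\'arik \cite{condat} use cocoercivity, as we do, and show that PAGE admits steps of order $1/(L+\sqrt{nL\rho})$. The complexity they derive in terms of $\Delta$ is $O(n+\sqrt nL\Delta/\varepsilon^2)$, which does not improve with $\rho$.

\begin{table}[t]
\centering
\caption{Leading term, as $\varepsilon\to0$, of the number of attacks for gradient norm $O(\varepsilon)$, uniformly in $n$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Attacks & Attack error\\
\midrule
Wang et al.\ \cite{wang} & $O(L\Delta\sigma^2\varepsilon^{-4})$ & $\beta=O(\varepsilon)$\\
Weakly convex SGD \cite{allenzhu} & $\tilde O(\rho\Delta\sigma^2\varepsilon^{-4})$ & exact\\
SPIDER \cite{spider} & $O(L\Delta\sigma\varepsilon^{-3})$ & exact\\
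Theorem~\ref{thm:upper} & $O(\sqrt{L\rho}\,\Delta\sigma\varepsilon^{-3})$ & $\beta=O(\varepsilon)$\\
Theorem~\ref{thm:lower} & $\Omega(\sqrt{L\rho}\,\Delta\sigma\varepsilon^{-3})$ & even if exact\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower Bounds}
Arjevani et al.\ \cite{arjevani} proved $\Omega(L\Delta\sigma/\varepsilon^3)$ under mean-squared smoothness. Their samples do not obey the individual curvature bounds of our setting. For finite sums with those bounds, Zhou and Gu \cite{zhougu} proved $\Omega(\min\{\sqrt{nL\rho},L\}\Delta/\varepsilon^2)$ for linear-span methods, which stops growing at $n=\kappa$. Peng, Tang and Jia \cite{peng} recently proved $\Omega(\sqrt nL\Delta/\varepsilon^2)$ under individual smoothness, which corresponds to $\rho=L$. Our main construction covers $n\gg\kappa\gg1$ and keeps the variance bounded everywhere.

For nonconvex--strongly-concave problems with one shared inner variable and noisy gradients, the optimal dependence on the condition number was settled in \cite{zhou26,zhang26}. Those results count gradient evaluations, not attacks, and neither imply nor contradict ours.

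\section{Accuracy and Cost of the Inner Maximization}\label{sec:model}
We measure accuracy by the criterion FOSC of \cite{wang}, which is the Frank--Wolfe gap. Given $(i,\theta)$, a \emph{$\delta$-attack} returns $\hat x=\hat x_i(\theta)\in\cX_i$ with
\[
\max_{x\in\cX_i}\la x-\hat x,\nabla_xf_i(\theta,\hat x)\ra\le\delta .
\]
The output is a measurable function of $(i,\theta)$ and of fresh randomness, as it is for projected gradient ascent from a random start. It may be biased, and it may be discontinuous in $\theta$.

Write $\hat g_i(\theta)=\nabla_\theta f_i(\theta,\hat x)$ and $h(\theta)=\EE\hat g_i(\theta)$, where $i$ is uniform in $[n]$. Let $\hat g^{[b]}(\theta)$ be the average of $b$ independent copies of $\hat g_i(\theta)$. Let $\hat d^{[b]}(\theta,\theta')$ be the average of $b$ independent copies of $\hat g_i(\theta)-\hat g_i(\theta')$, with the same $i$ in both terms. These cost $b$ and $2b$ attacks.

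An \emph{attack-based algorithm} is any adaptive randomized procedure that learns about the losses through two kinds of query.
\begin{itemize}
\item \emph{Attack:} it chooses $(i,\theta)$ and receives $\hat x$, $f_i(\theta,\hat x)$ and $\nabla_\theta f_i(\theta,\hat x)$.
\item \emph{Replay:} it chooses any $\theta$ and a pair $(i,\hat x)$ from an earlier attack, and receives $f_i(\theta,\hat x)$ and $\nabla_\theta f_i(\theta,\hat x)$.
\end{itemize}
Only attacks are charged. The total number of queries may have any finite bound that does not depend on the dimension $p$.

\section{Anchored Adversarial Training}
We describe the algorithm and then state the upper and lower bounds.

\subsection{The Proposed Training Strategy}
The strategy takes a small number of long proximal steps, whose length is set by $\rho$. It updates a running gradient estimate only between these steps. For a target $\varepsilon$, set
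\[
c_0=\tfrac1{500},\qquad \kappa_0=(360/c_0^2)^2,\qquad a=c_0\varepsilon,\qquad m=\lceil2(\sigma^2+\beta^2)/a^2\rceil .
\]
Along a sequence $(\theta^t)$, the recursive estimator \cite{sarah,spider} with period $q$ and batch size $b$ is
\begin{equation}\label{eq:rec}
v_t=\hat g^{[m]}(\theta^t)\ \text{ if $q$ divides $t$},\qquad
v_t=v_{t-1}+\hat d^{[b]}(\theta^t,\theta^{t-1})\ \text{ otherwise}.
\end{equation}

The subroutine $\Prox(u,\lambda,\gamma)$ is Nesterov's method \cite{nesterov} for a proximal problem centered at $u$. It sets $\tau=\sqrt{\lambda/(8L)}$ and $w_0=z_0=u$, performs $\lceil(2/\tau)\log(4/\gamma)\rceil$ steps
\[
y_k=\frac{w_k+\tau z_k}{1+\tau},\qquad
w_{k+1}=y_k-\frac{G_k}{4L},\qquad
z_{k+1}=(1-\tau)z_k+\tau y_k-\frac{2\tau}{\lambda}G_k,
\]
and returns the last $w_k$. It has two modes, the second of which uses the control variate of SVRG \cite{svrg}:
\begin{align*}
&\text{plain, with tolerance $a'$:}&G_k&=\hat g^{[b']}(y_k)+\lambda(y_k-u),&b'&=\lceil8\tau\sigma^2/a'^2\rceil;\\
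&\text{anchored at $v$:}&G_k&=v+\hat d^{[b']}(y_k,u)+\lambda(y_k-u),&b'&=\lceil24/(\gamma\tau)\rceil .
\end{align*}

\noindent\textbf{Algorithm 1 (Anchored Adversarial Training).} If $\kappa\ge4\kappa_0$, run three stages.
\begin{enumerate}
\item \emph{Long steps.} For $0\le t<K=\lceil\rho\Delta/a^2\rceil$, set $\theta^{t+1}=\Prox(\theta^t,2\rho,\frac12)$. If $m\le\kappa$, use the plain mode with tolerance $a$. Otherwise anchor at $v_t$ from \eqref{eq:rec}, with $q=\lceil\sqrt{m/\kappa}\rceil$ and $b=\lceil24q\kappa\rceil$. Draw $u_0$ uniformly from $\theta^0,\dots,\theta^{K-1}$.
\item \emph{Shrinking steps.} Let $\lambda_s=2^{s+2}\rho$, and let $\bar s$ be the largest integer with $\lambda_{\bar s}\le L/\kappa_0$. For $0\le s<\bar s$, set $u_{s+1}=\Prox(u_s,\lambda_s,2^{-s})$ in the plain mode with tolerance $a/\sqrt{\bar s}$.
\item \emph{Gradient steps.} Restart at $\theta^0=u_{\bar s}$. For $0\le t<K'=\lfloor L/\lambda_{\bar s}\rfloor$, set $\theta^{t+1}=\theta^t-v_t/(2L)$, using \eqref{eq:rec} with $q=1$. Output $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{K'-1}$.
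\end{enumerate}
If $\kappa<4\kappa_0$, run only Stage 3 from the initial point, with $K'=\lceil4L\Delta/a^2\rceil$, $q=\lceil\sqrt m\rceil$ and $b=100q/c_0^2$.

\subsection{Convergence Analysis}
We use the three assumptions of \cite{wang}. Unmarked norms are Euclidean, each $f_i$ is continuously differentiable, and $L_S(\theta^0)-\inf L_S\le\Delta$. The parameters $\rho,M,\mu,\sigma,\Delta$ are positive.

\begin{assumption}\label{as:smooth}
For all $i$, all $\theta,\theta'$ and all $x,x'\in\cX_i$,
\begin{align*}
\|\nabla_\theta f_i(\theta,x)-\nabla_\theta f_i(\theta',x)\|&\le\rho\|\theta-\theta'\|,\\
\|\nabla_\theta f_i(\theta,x)-\nabla_\theta f_i(\theta,x')\|&\le M\|x-x'\|,\\
\|\nabla_xf_i(\theta,x)-\nabla_xf_i(\theta',x)\|&\le M\|\theta-\theta'\|.
\end{align*}
\end{assumption}
In \cite{wang} the constants are called $L_{\theta\theta},L_{\theta x},L_{x\theta}$. Each of the last two conditions is equivalent to
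\[
|f_i(\theta,x)-f_i(\theta',x)-f_i(\theta,x')+f_i(\theta',x')|\le M\|\theta-\theta'\|\|x-x'\|,
\]
so we may take $M=\min\{L_{\theta x},L_{x\theta}\}$.

\begin{assumption}\label{as:concave}
For all $i$ and $\theta$, the function $f_i(\theta,\cdot)$ is $\mu$-strongly concave on $\cX_i$.
\end{assumption}

\begin{assumption}\label{as:var}
For all $\theta$, $\frac1n\sum_i\|\nabla\bar f_i(\theta)-\nabla L_S(\theta)\|^2\le\sigma^2$.
\end{assumption}
We state the variance for one example. Independent mini-batches of size $b$ divide it by $b$ and multiply the cost by $b$, which leaves the right side of \eqref{eq:old} unchanged as a function of the number of attacks.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:smooth}--\ref{as:var}, for every $\delta$-attack and every $\varepsilon>0$ with $\varepsilon\ge\beta/2$, Algorithm 1 achieves $\EE\|\nabla L_S(\hat\theta)\|^2\le\varepsilon^2+\beta^2$ using
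\[
O\Big(N(\varepsilon)+\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\log^3(2\kappa)\Big)
\]
attacks. Hence, for an absolute constant $C$, any budget of $T\ge C\sqrt\kappa$ attacks suffices for
\begin{equation}\label{eq:new}
\EE\|\nabla L_S(\hat\theta)\|^2\le
C\min\Big\{\sigma\sqrt{\frac{\rho\Delta}T},\Big(\frac{\sigma\Delta\sqrt{L\rho}}T\Big)^{2/3}\Big\}
+C\,\frac{\sqrt{L\rho}\,\Delta+\sigma^2\log^3(2\kappa)}T+\frac{5M^2\delta}{4\mu}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $\varepsilon^2\le\rho\Delta$, the cost in Theorem~\ref{thm:upper} is smaller than the cost $L\Delta(\sigma^2\varepsilon^{-4}+\sigma^{-2})$ given by \eqref{eq:old} by a factor $\Omega(\sqrt\kappa)$. As $\varepsilon\to0$, the factor is of order $\sqrt\kappa\,\sigma/\varepsilon$. The next theorem shows that little room remains.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\rho,M,\mu,\sigma,\Delta$ with $\kappa\ge2$, and fix an attack-based algorithm with output $\hat\theta$.
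\begin{enumerate}
\item[(a)] If $\varepsilon^2\le c\rho\Delta$ and the algorithm makes at most $c(N(\varepsilon)+\sigma^2/\varepsilon^2)$ attacks, then $\EE\|\nabla L_S(\hat\theta)\|^2\ge2\varepsilon^2$ on some instance with exact attacks.
\item[(b)] If $0<\delta\le\Delta$, then $\EE\|\nabla L_S(\hat\theta)\|^2\ge cM^2\delta/\mu$ on some instance with some $\delta$-attack, whatever the number of attacks.
\end{enumerate}
The instances satisfy Assumptions \ref{as:smooth}--\ref{as:var} and have initial gap at most $\Delta$. Their dimensions, sample size $n$ and radius $r$ are chosen by the construction.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\sqrt\kappa\le N(\varepsilon)$ for $\varepsilon^2\le\rho\Delta$, the two attack counts differ only by constants and by the factor $\log^3(2\kappa)$ on $\sigma^2/\varepsilon^2$. In particular, the optimal stochastic term in \eqref{eq:N} changes from $\varepsilon^{-4}$ to $\varepsilon^{-3}$ at $\varepsilon=\sigma/\sqrt\kappa$.

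\subsection{Relation to Single-Loop Variance Reduction}
The following informal count explains the design. Along our long steps, the variances of the differences in \eqref{eq:rec} sum to $O(L\Delta)$. SPIDER has the same total, but spreads it over $\kappa$ times as many updates. The cost of tracking the gradient scales with the square root of the number of updates, which gives the gain $\sqrt\kappa$.

Having few updates also protects the floor. Each difference carries attack noise of variance $O(\beta^2)$, however close its two points are. If the same budget were spent on updates after every short step, the usual estimate of the accumulated noise would be $\kappa\beta^2$.

\section{Discussion and Conclusion}
We determined how many attacks adversarial training needs under the assumptions of \cite{wang}, up to a polylogarithmic factor in a lower-order term. At high accuracy the answer is $\Theta(\sqrt{L\rho}\,\Delta\sigma/\varepsilon^3)$, and it is attained with attacks no more accurate than those required by \eqref{eq:old}.

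The results are theoretical. Our constants are very large, the algorithm uses the problem parameters, and strong concavity is an idealization for neural networks. The difference estimators need an attack that keeps no memory between calls, which the proof of \eqref{eq:old} does not need. The lower bound does not cover methods that evaluate $f_i$ at inputs of their own choosing. Warm-started attacks and such white-box methods are natural subjects for further work.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Treating an approximate maximizer as an inexact lower model is an idea of \cite{devolder}. Stage 2 is a variant of recursive regularization \cite{allenzhu,foster}. We establish three lemmas first.

Write $F=L_S$ and $\Var X=\EE\|X-\EE X\|^2$, and note that $\beta^2\le L\delta$. All estimators grow at most linearly in the iterates, so every expectation below is finite. For $2\rho\le\lambda\le L$ and vectors $u,e$, let
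\begin{equation}\label{eq:Phi}
\Phi(\theta)=F(\theta)+\la e,\theta-u\ra+\tfrac\lambda2\|\theta-u\|^2 .
\end{equation}
By part (a) of the next lemma, $\Phi$ is $2L$-smooth and $(\lambda-\rho)$-strongly convex. Denote its minimizer by $\theta^*$ and its minimum by $\Phi^*$.

\begin{lemma}\label{lem:basic}
For all $y,y'$ the following hold.
\begin{enumerate}
\item[(a)] Each $\bar f_i$ is $L$-smooth, and $\bar f_i+\frac\rho2\|\cdot\|^2$ is convex.
\item[(b)] $\|\hat g_i(y)-\nabla\bar f_i(y)\|\le\beta$. Hence $\|h(y)-\nabla F(y)\|\le\beta$ and $\Var\hat g_i(y)\le2\sigma^2+2\beta^2$.
\item[(c)] $F(y')\ge F(y)+\la h(y),y'-y\ra-\frac\rho2\|y'-y\|^2-\delta$.
\item[(d)] $\Var(\hat g_i(y)-\hat g_i(y'))\le16L(\Phi(y)+\Phi(y')-2\Phi^*)+8\beta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The smoothness in (a) and the first bound in (b) are Lemmas 1 and 2 of \cite{wang} for a single example. The function $\bar f_i+\frac\rho2\|\cdot\|^2$ is a maximum of convex functions.

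For (c), concavity and the FOSC bound give $f_i(y,\hat x)\ge\bar f_i(y)-\delta$ for $\hat x=\hat x_i(y)$. Now take expectations in
\[
\bar f_i(y')\ge f_i(y',\hat x)\ge f_i(y,\hat x)+\la\hat g_i(y),y'-y\ra-\tfrac\rho2\|y'-y\|^2 .
\]

For (d), the function $\phi_i=\bar f_i+\Phi-F$ is convex and $2L$-smooth, so
\[
\|\nabla\phi_i(y)-\nabla\phi_i(\theta^*)\|^2\le4L\big(\phi_i(y)-\phi_i(\theta^*)-\la\nabla\phi_i(\theta^*),y-\theta^*\ra\big).
\]
The right side averages to $4L(\Phi(y)-\Phi^*)$. Thus $\EE\|\nabla\phi_i(y)-\nabla\phi_i(y')\|^2\le8L(\Phi(y)+\Phi(y')-2\Phi^*)$. Finally, $\hat g_i(y)-\hat g_i(y')$ equals $\nabla\phi_i(y)-\nabla\phi_i(y')$ plus a deterministic vector plus a vector of norm at most $2\beta$.
\end{proof}

\begin{lemma}\label{lem:prox}
Let $0<\gamma\le1$. Take $e=0$ in the plain mode. Take $e=v-h(u)$ and $a'=0$ in the anchored mode. With $D=\Phi(u)-\Phi^*$, the output $w$ of $\Prox(u,\lambda,\gamma)$ satisfies
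\[
\lambda\,\EE[\Phi(w)-\Phi^*]\le\gamma\lambda D+a'^2+9\sqrt{L\lambda}\,\delta .
\]
The plain mode uses $O((\sqrt{L/\lambda}+\sigma^2/a'^2)\log(4/\gamma))$ attacks. The anchored mode with $\gamma=\frac12$ uses $O(L/\lambda)$.
\end{lemma}
\begin{proof}
The counts follow from the definitions. Put $\alpha=\lambda/2$ and $\eta=1/(4L)$, so that $\tau^2=\alpha\eta$. Define
\[
P_k=\Phi(w_k)-\Phi^*+\tfrac\alpha2\|z_k-\theta^*\|^2,\qquad\text{so that } P_0\le2D .
\]
Condition on the past and drop the index $k$. In both modes $\bar G=\EE G=h(y)+e+\lambda(y-u)$. Lemma~\ref{lem:basic} gives $\|\bar G-\nabla\Phi(y)\|\le\beta$ and
\begin{equation}\label{eq:model}
\la\bar G,y'-y\ra\le\Phi(y')-\Phi(y)-\tfrac\alpha2\|y'-y\|^2+\delta\quad\text{for all }y'.
\end{equation}
Let $V=\Var G$. Smoothness and $\la\nabla\Phi(y),\bar G\ra\ge\frac34\|\bar G\|^2-\beta^2$ yield
\[
\EE\Phi(w_{k+1})\le\Phi(y)-\tfrac\eta2\|\bar G\|^2+\eta\beta^2+\tfrac\eta4V .
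\]
With $\bar z=(1-\tau)z+\tau y$, convexity of the squared norm yields
\[
\tfrac\alpha2\EE\|z_{k+1}-\theta^*\|^2\le\tfrac{\alpha(1-\tau)}2\|z-\theta^*\|^2+\tfrac{\alpha\tau}2\|y-\theta^*\|^2+\tau\la\bar G,\theta^*-\bar z\ra+\tfrac\eta2(\|\bar G\|^2+V).
\]
Since $\tau(y-z)=w-y$, we have $\tau(\theta^*-\bar z)=\tau(\theta^*-y)+(1-\tau)(w-y)$. Apply \eqref{eq:model} at $\theta^*$ and at $w$, add the last two displays, and use $\eta\beta^2\le\delta/4$:
\begin{equation}\label{eq:step}
\EE P_{k+1}\le(1-\tau)P_k+\frac54\delta+\frac{3V}{16L}.
\end{equation}

In the plain mode $V\le(2\sigma^2+2\beta^2)/b'$. Iterating \eqref{eq:step} gives
\[
\EE P_k\le2e^{-\tau k}D+\frac{2\delta}\tau+\frac{\sigma^2}{L\tau b'}\le2e^{-\tau k}D+\frac{2\delta}\tau+\frac{a'^2}\lambda .
\]

For the anchored mode, smoothness and $\|\nabla\Phi(w)\|^2\le4L(\Phi(w)-\Phi^*)$ give
\[
\Phi(y)-\Phi^*\le2(\Phi(w)-\Phi^*)+2L\|y-w\|^2\le2P_k+\tfrac\alpha2\|z-w\|^2\le4P_k .
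\]
By Lemma~\ref{lem:basic}(d), $V\le(16L(4P_k+D)+8\beta^2)/b'$. So the last term of \eqref{eq:step} is at most $\frac\tau2P_k+\frac{\gamma\tau}8D+\frac\delta{16}$, and iterating gives
\[
\EE P_k\le2e^{-\tau k/2}D+\gamma D/4+3\delta/\tau .
\]
In both modes the claim follows from $e^{-\tau k/2}\le\gamma/4$ at termination and $3\lambda/\tau\le9\sqrt{L\lambda}$.
\end{proof}

We track progress by the scaled proximal gap
\[
\cG_\lambda(u)=\lambda\max_\theta\big\{F(u)-F(\theta)-\tfrac\lambda2\|\theta-u\|^2\big\}.
\]

\begin{lemma}\label{lem:double}
Let $\lambda\ge4\rho$ and $e=0$ in \eqref{eq:Phi}. For every $u'$,
\[
\cG_{2\lambda}(u')\le(1+4\rho/\lambda)\,\cG_\lambda(u)+2\lambda(\Phi(u')-\Phi^*).
\]
\end{lemma}
\begin{proof}
Let $g=\nabla F(\theta^*)=\lambda(u-\theta^*)$ and $R=\Phi(u')-\Phi^*$. Strong convexity gives $\|g\|^2\le\frac{2\lambda}{\lambda-\rho}\cG_\lambda(u)$. The definition of $\Phi$ and weak convexity give, for every $\theta$,
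\begin{align*}
F(u')&=F(\theta^*)+\la g,u'-\theta^*\ra+R-\tfrac\lambda2\|u'-\theta^*\|^2,\\
F(\theta)&\ge F(\theta^*)+\la g,\theta-\theta^*\ra-\rho\|\theta-u'\|^2-\rho\|u'-\theta^*\|^2 .
\end{align*}
Therefore
\[
F(u')-F(\theta)-\lambda\|\theta-u'\|^2\le R+\la g,u'-\theta\ra-(\lambda-\rho)\|\theta-u'\|^2\le R+\frac{\|g\|^2}{4(\lambda-\rho)} .
\]
Multiply by $2\lambda$ and use $(1-t)^{-2}\le1+4t$ for $0\le t\le\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Within a stage, a bar denotes the expectation averaged over the steps $t$. For the estimator \eqref{eq:rec}, let $e_t=v_t-h(\theta^t)$ and $E_t=\|e_t\|^2$. Let $V_t$ be the variance of one fresh difference $\hat g_i(\theta^{t+1})-\hat g_i(\theta^t)$, given the two points. Within each period, $e_t$ is a martingale whose first term has second moment at most $a^2$. Each increment affects at most $q$ indices, so
\begin{equation}\label{eq:track}
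\bar E\le a^2+(q/b)\bar V .
\end{equation}

Suppose first that $\kappa\ge4\kappa_0$. Then $L\delta\le2\beta^2\le8\varepsilon^2$, and the choice of $\kappa_0$ gives
\begin{equation}\label{eq:small}
45L\delta/\sqrt{\kappa_0}\le a^2,\qquad 9\sqrt{2L\rho}\,\delta\le a^2,\qquad \beta^2/\kappa\le a^2 .
\end{equation}

\emph{Stage 1.} In the plain mode set $e_t=0$. Let $\Phi_t$ be \eqref{eq:Phi} with $(u,e,\lambda)=(\theta^t,e_t,2\rho)$. Put $D_t=\Phi_t(\theta^t)-\Phi_t^*$ and $R_t=\Phi_t(\theta^{t+1})-\Phi_t^*$. Lemma~\ref{lem:prox} and \eqref{eq:small} give $\rho\bar R\le\rho\bar D/2+a^2$. By Young's inequality,
\begin{equation}\label{eq:sandwich}
F(\theta)-\frac{E_t}{4\rho}\le\Phi_t(\theta)\le F(\theta)+2\rho\|\theta-\theta^t\|^2+\frac{E_t}{4\rho}.
\end{equation}
The left inequality gives $F(\theta^{t+1})\le F(\theta^t)-D_t+R_t+E_t/(4\rho)$. Summing and using $\rho\Delta/K\le a^2$, we obtain
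\[
\rho\bar D\le4a^2+\bar E/2 .
\]
In the anchored mode, Lemma~\ref{lem:basic}(d) gives $V_t\le16L(D_t+R_t)+8\beta^2$. Then \eqref{eq:track} and \eqref{eq:small} give
\[
\bar E\le a^2+\tfrac23\rho(\bar D+\bar R)+\frac{\beta^2}{3\kappa}\le2a^2+\rho\bar D .
\]
In either mode, $\rho\bar D\le10a^2$ and $\bar E\le12a^2$. The right inequality of \eqref{eq:sandwich} gives $\cG_{4\rho}(\theta^t)\le4\rho D_t+E_t$. Hence $\EE\cG_{\lambda_0}(u_0)\le52a^2$.

\emph{Stage 2.} Let $A_s=\EE\cG_{\lambda_s}(u_s)$. Lemmas \ref{lem:prox} and \ref{lem:double} give
\[
A_{s+1}\le(1+3\cdot2^{-s})A_s+2a^2/\bar s+18\sqrt{L\lambda_s}\,\delta .
\]
We have $\prod_s(1+3\cdot2^{-s})\le e^6$ and $\sum_{s<\bar s}\sqrt{L\lambda_s}\le\frac52L/\sqrt{\kappa_0}$. By \eqref{eq:small}, $A_{\bar s}\le55e^6a^2$.

\emph{Stage 3.} For the step $\theta^{t+1}=\theta^t-v_t/(2L)$, smoothness gives
\begin{equation}\label{eq:descent}
\|\nabla F(\theta^t)\|^2+\tfrac12\|v_t\|^2\le4L\big(F(\theta^t)-F(\theta^{t+1})\big)+\|v_t-\nabla F(\theta^t)\|^2 .
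\end{equation}
The last term has expectation at most $\beta^2+a^2$, by the bias--variance decomposition. Write $\lambda=\lambda_{\bar s}$, so that $L/2\le\lambda K'\le L$. The definition of $\cG_\lambda$ and Cauchy--Schwarz give
\[
F(\theta^0)-F(\theta^{K'})\le\frac{\cG_\lambda(\theta^0)}\lambda+\frac1{8L}\sum_{t<K'}\|v_t\|^2 .
\]
When we sum \eqref{eq:descent}, the terms $\|v_t\|^2$ cancel. This leaves
\[
\EE\|\nabla F(\hat\theta)\|^2\le8A_{\bar s}+a^2+\beta^2\le\varepsilon^2+\beta^2 .
\]

\emph{The case $\kappa<4\kappa_0$.} Let $Z_t=\frac12\|v_t\|^2$. Summing \eqref{eq:descent} gives
\[
\EE\|\nabla F(\hat\theta)\|^2+\bar Z\le a^2+\big(\beta+\sqrt{\bar E}\big)^2 .
\]
By Lemma~\ref{lem:basic}(a,b), $V_t\le Z_t+8\beta^2$. So \eqref{eq:track} gives $\bar E\le a^2+\frac{c_0^2}{100}(a^2+10\beta^2+2\bar E)$. Since $\beta\le2\varepsilon$, this implies $\bar E\le2a^2$. Hence $\EE\|\nabla F(\hat\theta)\|^2\le\beta^2+9c_0\varepsilon^2\le\beta^2+\varepsilon^2$.

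\emph{Number of attacks.} Stage 1 costs $O(K(\sqrt\kappa+m))$ if $m\le\kappa$. Otherwise it costs
\[
O(m+Km/q+Kb+K\kappa)=O(m+K\sqrt{m\kappa}).
\]
Stage 2 costs
\[
O\Big(\sum_{s<\bar s}(s+2)\big(2^{-s/2}\sqrt\kappa+\bar s\sigma^2/a^2\big)\Big)=O\big(\sqrt\kappa+\sigma^2\varepsilon^{-2}\log^3(2\kappa)\big).
\]
Stage 3 costs $O(m)$, because $K'\le2\kappa_0$. If $\kappa<4\kappa_0$, the whole run costs $O(m+K\sqrt m)$. Substituting $K=O(1+\rho\Delta/\varepsilon^2)$ and $m=O(1+\sigma^2/\varepsilon^2)$ gives the stated count.

To obtain \eqref{eq:new}, let $\varepsilon^2$ be $\beta^2/4$ plus the first two terms on its right side. For large $C$, the count is then at most $T$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use chains of hidden coordinates, random rotations and a bounded reparametrization, following \cite{woodworth,carmonlb}. Switching off the noise behind the current position of the chain follows \cite{arjevani}. Spreading each link over many examples is in the spirit of \cite{peng}. The additional ingredient is to generate the noise through the inner maximization, so that its large curvature is positive. The proof uses three lemmas, and its notation is independent of Appendix~\ref{app:upper}.

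\subsection{Two Hard Instances}
Fix integers $J,q\ge1$. The outer variable is a matrix $z\in\RR^{J\times q}$ with the Frobenius norm. We write $C$ for absolute constants and $C'$ for constants depending only on $J$ and $q$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies in $(0,1)$ in between. For $j\in[J]$ set
\[
y_j=\frac1q\sum_k\psi(2z_{jk}-1),\qquad \alpha_j=\psi(4y_j-1),\qquad \gamma_j=\psi(4y_j-2),\qquad \gamma_0=1 .
\]
These functions are nondecreasing in every entry, and they have three properties.
\begin{enumerate}
\item[(P1)] If at most $q/4$ entries of row $j$ exceed $\frac12$, then $\alpha_j=\gamma_j=0$.
\item[(P2)] If $\gamma_j<1$, then at least $q/4$ entries of row $j$ are below $1$.
\item[(P3)] If $\gamma_j>0$, then $\alpha_j=1$.
\end{enumerate}
Call a function \emph{tame} if its value, gradient and Hessian (in operator norm) are bounded by $C$, $C/\sqrt q$ and $C/q$. The functions $y_j,\alpha_j,\gamma_j$ are tame, as is a product of two tame functions. A sum of tame functions of different rows has a block-diagonal Hessian, so it is $C/q$-smooth.

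\paragraph{The path instance.} There is one example, and $x\in[0,1]^{J\times q}$. With the convention $z_{j0}=3\gamma_{j-1}$, set
\[
u_{jk}=z_{j,k-1}-z_{jk}-\frac1q,\qquad
f(z,x)=\la x,u\ra-\frac{\|x\|^2}{2q}-3\sum_{j=1}^J\gamma_j .
\]
The maximizer is $x^*_{jk}=\min\{1,q(u_{jk})_+\}$. For this instance put $w=1$ and $\mu_0=1/q$.

\paragraph{The star instance.} There are $q$ examples, and $x\in[0,2]^J$. Fix $1\le w\le\sqrt q$ and put $\mu_0=w$. Define $g(z)\in[0,1]^J$ by
\[
Q_j=\sum_{i\ge j}\alpha_i^2,\qquad g_j=\gamma_{j-1}\,\psi(2-2Q_j).
\]
Since $\|\nabla Q_j\|^2\le CQ_j/q$ and $\|\nabla^2Q_j\|\le C/q$, each $g_j$ is tame. If $g_j>0$, then (P3) gives $Q_i\ge1$ for all $i<j$. So at most one $g_j$ is nonzero at any point. All derivatives of $g_j$ vanish where $g_j=0$. Therefore the Jacobian satisfies $\|\nabla g\|\le C/\sqrt q$, and $\la x,g\ra$ is tame for every $x$ in the cube.

For a parameter $\Gamma>0$, let
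\[
\Omega(x)=\frac w2\|x\|^2+\frac\Gamma2(\|x\|-1)_+^2,\qquad
H(u)=\max_{x\in[0,2]^J}\{\la x,u\ra-\Omega(x)\}.
\]
The maximizer $x^*(u)=\nabla H(u)$ is $1/w$-Lipschitz. As $\Omega$ increases in each coordinate, $x_j^*(u)=0$ whenever $u_j\le0$, and $x^*(u)=x^*(u_+)$. If $0<\|u_+\|\le\Gamma$, then $x^*(u)=tu_+/\|u_+\|$, where $wt+\Gamma(t-1)_+=\|u_+\|$. Hence, for $\|u_+\|\le\Gamma$,
\begin{equation}\label{eq:xstar}
\|x^*(u)\|\le2,\qquad\text{and}\qquad\|x^*(u)\|\ge1\ \text{ if }\|u_+\|\ge w .
\end{equation}
Fix a smooth nonnegative nondecreasing $\phi$ with $\phi'\ge1$ on $[-3,1]$ and $\phi'=0$ outside $(-4,4)$. With an absolute constant $B\ge1$ chosen below, define
\begin{gather*}
W(z)=\frac1q\sum_{j,k}\big[(|z_{jk}|-2)_+^2-\alpha_j\phi(z_{jk})\big],\qquad
u^0=6wg-4\cdot\mathbf 1,\qquad u^k=u^0-z_{\cdot k},\\
f_k(z,x)=BW(z)-H(u^0)+\la x,u^k\ra-\Omega(x)\qquad(k\in[q]),
\end{gather*}
where $z_{\cdot k}$ is the $k$-th column. We take $\Gamma=6w+2R$ for a radius $R$ chosen later. Then \eqref{eq:xstar} applies to every $u^k$ when $\|z\|\le2R$.

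In both instances, let $F(z)$ be the average of the maximized losses.

\begin{lemma}\label{lem:gradient}
For a suitable absolute $B$, both instances satisfy $\|\nabla F(z)\|\ge1/(2\sqrt q)$ whenever $\|z\|\le2R$ and $\gamma_J(z)<1$.
\end{lemma}
\begin{proof}
Let $j-1$ be the largest index with $\gamma_{j-1}=1$. Then $j\le J$, and (P2) applies to every row $i\ge j$.

\emph{Path.} Choose $k$ with $z_{jk}<1$. Then $\sum_{l\le k}u_{jl}=3-z_{jk}-k/q>1$, so $x^*_{jl}=1$ for some $l$. Reading out-of-range entries of $x^*$ as zero, we have for every $t\in[q]$
\[
\partial_{jt}F=x^*_{j,t+1}-x^*_{jt}+3(x^*_{j+1,1}-1)\,\partial_{jt}\gamma_j\le x^*_{j,t+1}-x^*_{jt}.
\]
Thus $\sum_{t\ge l}\partial_{jt}F\le-1$, and $\|\nabla F\|\ge1/\sqrt q$.

\emph{Star.} Suppose that $\|\nabla F\|<1/(2\sqrt q)$. Let $X$ be the matrix with columns $x^*(u^k)$. Then
\[
\nabla F=B\nabla W-X/q+d,\qquad
d=6w\,\nabla g^\top\frac1q\sum_k\big(x^*(u^k)-x^*(u^0)\big).
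\]
We first bound $d$. Let $Y_{ik}=(|z_{ik}|-4)_+$. If $|z_{ik}|\ge4$, then $d_{ik}=0$ and
\[
q|\partial_{ik}F|\ge2B(|z_{ik}|-2)-2\ge Y_{ik}.
\]
Hence $\|Y\|\le\sqrt q$. In a coordinate with $g_i=0$, the vectors $u^k_+$ and $u^0_+$ differ by at most $Y_{ik}$. In the one possible remaining coordinate, they differ by at most $4+Y_{ik}$. Consequently
\[
\frac1q\sum_k\|x^*(u^k)-x^*(u^0)\|\le\frac1{wq}\sum_k(4+\|Y_{\cdot k}\|)\le\frac5w .
\]
So $\|d\|\le C_1/\sqrt q$, with $C_1$ absolute and independent of $B$. Set $B=3(C_1+1)$.

Every entry with $z_{ik}<1$ satisfies $q\,\partial_{ik}W\le-\alpha_i$. Indeed, all terms of this derivative are nonpositive. For $z_{ik}\ge-3$ we have $\phi'(z_{ik})\ge1$, and for $z_{ik}<-3$ the quadratic term contributes at most $-2$. Therefore
\begin{equation}\label{eq:sign}
-q(\nabla F-d)_{ik}\ge B\alpha_i+X_{ik}\qquad\text{whenever }z_{ik}<1 .
\end{equation}

If $Q_j>\frac12$, then (P2) and \eqref{eq:sign} give $\|\nabla F-d\|\ge B\sqrt{Q_j/(4q)}\ge B/\sqrt{8q}$. So $\|\nabla F\|\ge1/\sqrt q$, a contradiction.

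If $Q_j\le\frac12$, then $g_j=1$ and all other $g_i$ vanish. These are extreme values, so $\nabla g=0$ and $d=0$. At least $q/4$ columns $k$ have $z_{jk}<1$. For each of them $u^k_j>6w-5\ge w$, so $\|X_{\cdot k}\|\ge1$ by \eqref{eq:xstar}. Such a column of $X$ is supported on row $j$ and on rows with $z_{ik}<-4$, where \eqref{eq:sign} applies. Thus $\|\nabla F\|^2\ge(q/4)/q^2$, again a contradiction.
\end{proof}

\subsection{Hiding the Coordinates}
Let $\chi(t)=\int_0^t\psi(2-s)\,ds$ and $\pi(\theta)=R\chi(\|\theta\|/R)\,\theta/\|\theta\|$, with $\pi(0)=0$. The map $\pi$ is the identity on the ball of radius $R$ and has norm at most $2R$. It is $1$-Lipschitz, and its Jacobian is $C/R$-Lipschitz. By concavity of $\chi$, we have $\nabla\pi(\theta)\theta=\omega\pi(\theta)$ for some $\omega=\omega(\theta)\in[0,1]$. For $U\in\RR^{p\times Jq}$ with orthonormal columns, define
\[
\tilde f_k(\theta,x)=f_k(U^\top\pi(\theta),x)+\tfrac\nu2\|\theta\|^2,\qquad
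\tilde F(\theta)=F(U^\top\pi(\theta))+\tfrac\nu2\|\theta\|^2,\qquad
\eta=\frac1{7\sqrt q}.
\]

\begin{lemma}\label{lem:embed}
There are $R,\nu>0$, independent of $p$ and $U$, and an absolute $C_*\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] With initial point $0$, the losses $\tilde f_k$ satisfy Assumptions \ref{as:smooth}--\ref{as:var} with parameters $\rho_0=2C_*^2w/q$, $M_0=C_*$, $\mu_0$, $\sigma_0$ and $\Delta_0=C_*J$. Here $\sigma_0=C_*$ for the star and $\sigma_0=0$ for the path.
\item[(b)] If $\gamma_J(U^\top\pi(\theta))<1$, then $\|\nabla\tilde F(\theta)\|>\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first work in the variable $z$. Strong concavity is immediate.

\emph{Smoothness.} The path loss is $C/q$-smooth in $z$. In the star loss, $BW$ is $C/q$-smooth and $\la x,u^k\ra$ is $Cw/q$-smooth. The gradient $6w\nabla g^\top x^*(u^0)$ of $H(u^0)$ has Lipschitz constant at most $Cw/q+(Cw/\sqrt q)^2/w\le Cw/q$. The mixed constant is bounded by the norm of the Jacobian of $u$ or $u^k$, which is at most $2+Cw/\sqrt q\le C$.

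\emph{Variance.} In the star, the robust gradient of example $k$ is a common vector plus $(\nabla u^k)^\top x^*(u^k)$. The latter has norm at most $C$ for $\|z\|\le2R$, by \eqref{eq:xstar}.

\emph{Gap.} For the path, $F(0)\le3$ and $F\ge-3J$. For the star, $F(0)=0$, and convexity gives $H(u^k)-H(u^0)\ge-2\sum_j|z_{jk}|$. Since $(|t|-2)_+^2-2|t|\ge-5$ and $\phi$ is bounded, $F\ge-CJ$.

\emph{Growth.} For some $C'\ge1$ independent of $\Gamma$, and for all $z$ and $x$,
\begin{equation}\label{eq:growth}
\|\nabla_zf_k(z,x)\|\le C\|z\|/q+C',\qquad \la\nabla F(z),z\ra\ge-C' .
\end{equation}
For the star, $\nabla_zf_k$ is the gradient of $\frac Bq\sum_{j,l}(|z_{jl}|-2)_+^2$ plus a bounded vector, which gives both claims. For the path, $\nabla_zf$ is bounded, and $\la\nabla F,z\ra$ equals $\la x^*,u\ra\ge0$ plus bounded terms. Here we use that $\partial_{jk}\gamma_j=0$ unless $z_{jk}\in[\frac12,1]$.

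Choose $\nu=\eta^2/C'\le1/q$ and $R>\max\{qC',2\eta/\nu\}$. By \eqref{eq:growth}, passing from $f_k$ to $\tilde f_k$ increases the smoothness constant by at most $(C/R)(2CR/q+C')+\nu\le C/q$. It does not increase the bounds on the mixed constant, the variance or the gap. This proves (a).

For (b), suppose that $\|\nabla\tilde F(\theta)\|\le\eta$, and let $z=U^\top\pi(\theta)$. Then
\[
\eta\|\theta\|\ge\la\nabla\tilde F(\theta),\theta\ra=\omega\la\nabla F(z),z\ra+\nu\|\theta\|^2\ge\nu\|\theta\|^2-C' .
\]
This forces $\nu\|\theta\|\le2\eta$, so $\|\theta\|<R$. There $\nabla\tilde F(\theta)=U\nabla F(z)+\nu\theta$, which gives $\|\nabla F(z)\|\le3\eta<1/(2\sqrt q)$. Lemma~\ref{lem:gradient} now gives $\gamma_J(z)=1$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let an attack-based algorithm make at most $Jq/4$ exact attacks. If $p$ is large enough, then for some $U$ its output satisfies $\|\nabla\tilde F(\hat\theta)\|>\eta$ with probability at least $\frac12$.
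\end{lemma}
\begin{proof}
Draw $U$ uniformly. Its columns are indexed by the entries of $z$, which are all \emph{hidden} at first. We maintain a current row $j$, starting at $j=1$. An attack on example $k$ of the star reveals entry $(j,k)$. An attack on the path reveals the first hidden entry of row $j$. A replay reveals nothing. If more than $q/4$ entries of row $j$ are revealed after a query has been answered, we reveal the rest of that row and increase $j$. Each row takes more than $q/4$ attacks, so $j\le J$ throughout.

Call a query point or output \emph{good} if $z=U^\top\pi(\theta)$ has absolute value below $1/(4q)$ in every entry that was hidden when the point was chosen. This is an open condition. At a good point, (P1) gives $\alpha_i=\gamma_i=0$ for all $i\ge j$.

Consider an attack at a good point. In the star, $g_i=0$ and $u_i^k<0$ for all $i>j$. In the path, $u$ is negative at every entry after the newly revealed one. In both cases the maximizer depends only on revealed entries and is supported on them. (In the star we identify $x_i$ with entry $(i,k)$.) For any $x$ with such support, including a replayed one, $f_k(z,x)$ does not depend on the hidden entries as long as the point stays good. Therefore the answer to a good query is unchanged if the hidden columns of $U$ are replaced by zero.

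Run the algorithm against the oracle that always makes this replacement. Given its random seed and the revealed columns, each hidden column $U_{ik}$ is a uniform unit vector in a subspace of dimension at least $p-Jq$. Since $\|\pi(\theta)\|\le2R$, Markov's inequality gives
\[
\Pr\Big(|\la U_{ik},\pi(\theta)\ra|\ge\frac1{4q}\Big)\le\frac{64q^2R^2}{p-Jq}.
\]
For large $p$, a union bound shows that all query points and the output are good with probability at least $\frac12$. On this event the run coincides with the true run, by induction, and $\gamma_J=0$ at the output. Apply Lemma~\ref{lem:embed}(b) and average over $U$.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Put $K=\rho\Delta/\varepsilon^2$ and $m=\sigma^2/\varepsilon^2$. Then $N(\varepsilon)=K(\sqrt\kappa+\min\{m,\sqrt{m\kappa}\})$, and $K\ge1/c$.

Rescale the loss values, $\theta$ and $x$ so that $(\rho_0,\mu_0,\eta)$ become $(\rho,\mu,2\varepsilon)$. The inner domain remains an $\ell_\infty$ ball. The ratios $M_0^2/(\mu_0\rho_0)$, $\sigma_0/\eta$ and $\rho_0\Delta_0/\eta^2$ are invariant under rescaling. So the new instance has the required parameters provided that
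\begin{equation}\label{eq:scale}
\frac{M_0^2}{\mu_0\rho_0}\le\kappa-1,\qquad
\frac{\sigma_0^2}{\eta^2}\le\frac m4,\qquad
\frac{\rho_0\Delta_0}{\eta^2}\le\frac K4 .
\end{equation}
The first ratio is $q^2/2$ for the path and $q/(2w^2)$ for the star, and $\kappa/2\le\kappa-1$. For a small absolute $c_1$, the second condition holds for the star if $q\le c_1m$, and the third holds if $J\le c_1K/w$. Under \eqref{eq:scale}, Lemma~\ref{lem:hide} shows that $Jq/4$ attacks leave $\EE\|\nabla L_S(\hat\theta)\|^2\ge2\varepsilon^2$. We derive three bounds.

\emph{The bound $\Omega(K\sqrt\kappa)$.} Use the path with $q=\lfloor\sqrt\kappa\rfloor$ and $J=\lfloor c_1K\rfloor\ge1$. If $m$ is below an absolute constant, this already proves (a). We therefore assume $m\ge\max\{4,1/c_1\}$.

\emph{The bound $\Omega(m)$.} Let $n=\lfloor m/4\rfloor$, $\theta\in\RR^n$, $x\in[-1,1]$ and
\[
f_i(\theta,x)=\tfrac\rho2\|\theta\|^2-\sigma s_i\theta_i-\tfrac\mu2x^2,
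\]
with independent uniform signs $s_i$. The variance is at most $\sigma^2$, and the gap at $0$ is $\sigma^2/(2\rho n)\le4\varepsilon^2/\rho\le\Delta$. After $n/2$ attacks, at least $n/2$ signs are unseen. Each contributes at least $\sigma^2/n^2$ to the expected squared gradient, for a total of at least $\sigma^2/(2n)\ge2\varepsilon^2$.

\emph{The bound $\Omega(K\min\{m,\sqrt{m\kappa}\})$.} Use the star with
\[
q=\lfloor c_1m\rfloor,\qquad w=\max\{1,\sqrt{q/\kappa}\},\qquad J=\lfloor c_1K/w\rfloor .
\]
Then $1\le w\le\sqrt q$ and $q/w=\min\{q,\sqrt{q\kappa}\}$. If $J\ge1$, then \eqref{eq:scale} holds and $Jq/4=\Omega(Kq/w)$, as required. If $J=0$, then $Kq/w\le m$, and the previous bound applies.

The largest of the three bounds is at least a constant times their sum, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Take one example, $\theta\in\RR$, $\theta^0=0$, and $x\in[-r,r]$ with $r^2=\delta/(10\mu)$. Consider the two losses
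\[
f^\pm(\theta,x)=M\theta x-\mu r^2\Omega_\pm(x/r),\qquad
\Omega_\pm(t)=2t^2\pm\tfrac12(t^3-t).
\]
Since $\Omega_\pm''\ge1$ on $[-1,1]$, both satisfy the assumptions. Their robust losses are nonnegative and are at most $\mu r^2/8\le\Delta$ at $\theta=0$.

Let the attack return $r$ if $\theta\ge0$ and $-r$ otherwise. As $|\Omega_\pm'|\le5$ at both endpoints, its FOSC is at most $2r\cdot5\mu r=\delta$. The losses $f^+$ and $f^-$ agree at both endpoints for every $\theta$. Hence the output of the algorithm has the same law in both instances.

Fix $\theta$, and let $rt_\pm$ be the two maximizers. If both $|t_\pm|\le\frac1{10}$, they are interior, so $\Omega_+'(t_+)=\Omega_-'(t_-)$. This is impossible, because $\Omega_+'<0<\Omega_-'$ on $[-\frac1{10},\frac1{10}]$. The two robust gradients are $Mrt_\pm$, so their squares sum to at least $M^2r^2/100$ at every $\theta$. On one of the two instances, therefore, $\EE\|\nabla L_S(\hat\theta)\|^2\ge M^2\delta/(2000\mu)$.
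\end{proof}

\end{document}
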